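# Sparse Bayesian sampling without proximal maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posteriors of the form $\exp(-\psi(x)-\|\Phi x\|_p^p)$, with $1\le p<2$ and $\Phi$ an overcomplete dictionary, are the standard example of a nonsmooth log-concave target with no usable proximal map. Known guarantees for sampling from them require a number of iterations polynomial in the dimension $d$. We prove that the classical scale-mixture Gibbs sampler needs only polylogarithmically many, from a cold start. For every dictionary, it contracts relative entropy at a rate set by a condition number, up to a factor $\log^2 d$ that disappears when $p>1$. For centered $\ell_1$ targets the contraction factor is at most $5/6$, with no conditioning assumption. Polylogarithmic mixing also holds in analysis-based compressed sensing, where the potential is not strongly convex. As a consequence, total variation priors on arbitrary weighted graphs can be sampled in nearly linear time.

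## 1 Introduction

Sparse Bayesian inference calls for samples from distributions on $\mathbb R^d$ of the form
$$
\pi(x)\propto e^{-\bar U(x)},\qquad \bar U(x)=\psi(x)+U(x),\qquad U(x)=\|\Phi x-c\|_p^p ,
$$
where $\psi$ is smooth and convex, $\Phi\in\mathbb R^{n\times d}$ has nonzero rows $\phi_1,\dots,\phi_n$, and $p\in[1,2)$. This family contains the Bayesian lasso, bridge regression, total variation imaging and redundant wavelet priors.

When $\Phi$ is orthogonal, $U$ separates into one-dimensional terms and proximal methods apply. Chatterji, Diakonikolas, Jordan and Bartlett (2020) singled out overcomplete $\Phi$, where this fails, as their motivating example. By perturbing the gradient queries of Langevin Monte Carlo (LMC) with Gaussian noise, they obtained polynomial mixing times for potentials with Hölder subgradients. Later work lowered the polynomial. It is natural to ask whether any polynomial is needed:

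> *Can a sparse posterior with an arbitrary dictionary be sampled, from a cold start, in a number of iterations that is essentially independent of the dimension?*

We show that it can, using an algorithm that practitioners already run. Let $\rho$ be the positive $(p/2)$-stable law defined by $\int e^{-wy^2/2}\rho(dw)=e^{-|y|^p}$. Writing $y(x)=\Phi x-c$, the scale-mixture Gibbs sampler iterates
$$
\begin{aligned}
w_i&\sim \exp\big(|y_i(x_k)|^p-\tfrac12w_i\,y_i(x_k)^2\big)\,\rho(dw_i),\quad\text{independently for } i\le n,\\
x_{k+1}&\sim \pi(x\mid w)\propto\exp\big(-\psi(x)-\tfrac12\textstyle\sum_i w_i\,y_i(x)^2\big).
\end{aligned}\tag{SMG}
$$
It has no step size and leaves $\pi$ invariant. For quadratic $\psi$, an iteration costs $n$ scalar draws and one linear system solve.

**Main Theorem (Informal).** *From a cold start, (SMG) is $\varepsilon$-close to $\pi$ in total variation distance after the following numbers of iterations.*

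1. *$O(\kappa\log^2 d\,\log(\kappa d/\varepsilon))$, if $\psi$ is $m$-smooth and $\lambda$-strongly convex. Here $\kappa=(m+B^{2/p})/\lambda$ and $B=\big\|\sum_i\|\phi_i\|^{p-2}\phi_i\phi_i^\top\big\|$. For fixed $p>1$ the factor $\log^2 d$ is absent.*
2. *$O(\log(nd/\varepsilon))$, if $\bar U(x)=\frac12x^\top Qx+\|\Phi x\|_1$. This holds for every $Q\succeq0$ and every $\Phi$, with an absolute constant.*
3. *$O(\log^2d\,\log(d/\varepsilon))$, if $\bar U(x)=\frac12\|Ax-b\|^2+\|\Phi x\|_1$ and $A$ satisfies a restricted eigenvalue condition. The number of rows of $A$ may be any fixed fraction of $d$.*

The precise statements are Theorems 3.4, 4.1 and 4.3. If $\Phi$ is $\beta$ times a union of $r$ orthonormal bases, then $B=r\beta^p$ in every dimension.

Gaussian perturbations are central here too, but they appear only in the analysis. We prove that one step of (SMG) dissipates at least a quarter of the relative entropy dissipated by a Gaussian perturbation of nearly constant variance per coordinate. The difficulty is that the smoothness of $\pi(\cdot\mid w)$ is random, with a mean that is unbounded near the kinks of $U$. Our comparison needs only the mean of a *resolvent* of the smoothness matrix, and we bound that mean for every dictionary.

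### 1.1 Related work

The total variation bound of Chatterji et al. (2020) is $\widetilde O(d^5/\varepsilon^7)$ for Lipschitz $U$. Subgradient LMC was also analyzed by Durmus, Majewski and Miasojedow (2019) and Lehec (2023). Proximal samplers reach high accuracy in $\widetilde O(L^{2/(1+\alpha)}d^{\alpha/(1+\alpha)}/\lambda)$ iterations for an $(L,\alpha)$-weakly smooth potential with a quadratic regularizer (Gopi, Lee and Liu, 2022; Fan, Yuan and Chen, 2023). For $\|x\|_p^p$ one has $\alpha=p-1$ and $L\asymp d^{(1-\alpha)/2}$, so this bound is of order $d^{1/p}$. Liu and Chewi (2026) need $\widetilde O(\kappa\sqrt d)$ iterations, given a restricted Gaussian oracle for $U$, which is the sampling analogue of the proximal map. These methods cover more general potentials than ours, and subgradient iterations are usually cheaper than linear solves.

The sampler (SMG) is that of Park and Casella (2008) and Polson, Scott and Windle (2014), with hyperparameters held fixed. Kuric et al. (2025) survey its use in imaging and report fast mixing for overcomplete models in experiments. Geometric ergodicity is studied by Khare and Hobert (2013) and Awadelkarim et al. (2026). The quantitative bounds we know of take $\Phi$ to be a multiple of the identity. With $N$ observations, Lee and Zhang (2024) obtain a warm-start bound of order $d^2(d\log d+N\log N)^2$. They also sample the noise variance, which we do not. Cui and Qin (2025) give polynomial bounds for other likelihoods.

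Closest in spirit are the entropy contraction theorems of Ascolani, Lavenant and Zanella (2024) for coordinate Gibbs sampling and of Ascolani and Zanella (2025) for probit regression. They use log-concavity of the joint law, and allow nonsmooth terms only if these are separable. The joint law of $(x,w)$ in (SMG) is not log-concave, and $U$ is not separable.

Tracking entropy along a Gaussian channel is an idea from Chen, Chewi, Salim and Wibisono (2022) and Chen and Eldan (2022). The proof of Theorem 4.1 combines triangular transport, as in Ascolani et al. (2024), with the shifted chain rule of Altschuler and Chewi (2023) and a log-determinant convexity used by Brydges and Spencer (2012).

### 1.2 Outline

Section 2 fixes assumptions and notation. Section 3 proves entropy contraction for composite potentials. Section 4 treats two settings without strong convexity, and Section 5 lists open questions. The remaining proofs are in the appendix.

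## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_M^2=v^\top Mv$. The letter $C$ denotes absolute constants unless stated otherwise. A function $V$ is *$M$-smooth* if $V(x+v)\le V(x)+\langle\nabla V(x),v\rangle+\frac12\|v\|_M^2$ for all $x,v$. We use the following assumptions.

**(A1)** $\psi$ is convex and differentiable, and $e^{-\bar U}$ is integrable.

**(A2)** For some $H\succ0$, the function $\psi$ is $H$-smooth and $\sum_i\|\phi_i\|_{H^{-1}}^{p-2}\phi_i\phi_i^\top\preceq H$.

**(A3)** For some $\kappa\ge1$, the log-Sobolev inequality $\mathrm{KL}(\nu|\pi)\le\frac\kappa2\mathbb E_\nu\|\nabla\log\frac{d\nu}{d\pi}\|_{H^{-1}}^2$ holds for all $\nu$.

**Choice of $H$.** The algorithm does not use $H$. By the Bakry–Émery criterion, (A3) holds whenever $\psi-\frac1{2\kappa}\|\cdot\|_H^2$ is convex. Thus, for $m$-smooth and $\lambda$-strongly convex $\psi$, we may take
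$$
H=(m+B^{2/p})I,\qquad \kappa=(m+B^{2/p})/\lambda. \tag{2.1}
$$
Since (SMG) commutes with linear changes of variables, proofs may assume $H=I$. With $e_i=\phi_i/\|\phi_i\|$ and $\beta_i=\|\phi_i\|^p$, assumption (A2) then gives
$$
\sum_i\beta_ie_ie_i^\top\preceq I,\qquad \sum_i\beta_i\le d,\qquad \sum_i\beta_i|\langle e_i,v\rangle|\le\sqrt d\,\|v\|. \tag{2.2}
$$

**Scale mixtures.** Let $\mathsf K$ be the kernel $x\mapsto w$ in (SMG), let $\mathsf P$ be the kernel of a full iteration, and let $\nu_k$ be the law of $x_k$. By data processing, $\mathrm{KL}(\nu\mathsf P|\pi)\le\mathrm{KL}(\nu\mathsf K|\pi\mathsf K)$. The potential of $\pi(\cdot\mid w)$ is convex and $(H+W)$-smooth, where
$$
W=\sum_iw_i\phi_i\phi_i^\top .
$$
Given $x$, each $w_i$ has a nonincreasing density with respect to $\rho$, so it is stochastically dominated by $\rho$. For $p=1$, $\rho$ is the law of $\xi^{-2}$ with $\xi\sim\mathcal N(0,1)$. In that case $w_i$ is inverse Gaussian given $x$, and $\mathbb E[1/w_i\mid x]=1+|y_i|$.

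**Gaussian smoothing.** Let $\gamma_t=\mathcal N(0,tI)$. The entropy dissipated by a perturbation of variance $t$ is
$$
\mathcal D_t(\nu|\pi)=\mathrm{KL}(\nu|\pi)-\mathrm{KL}(\nu*\gamma_t\,|\,\pi*\gamma_t).
$$

**Truncation.** It suffices to prove a contraction inequality for measures whose relative density is bounded above and away from zero. Indeed, clip the density to $[1/j,j]$ and renormalize. As $j\to\infty$, the measures converge in total variation and their relative entropies converge, while the left side of the inequality is lower semicontinuous.

Throughout, we set
$$
\ell=\min\{\log(ed),\ 1/(p-1)\}\ge1 .
$$

## 3 Sampling for composite potentials

### 3.1 First attempt: Average smoothness

Given $w$, the target is smooth, so one might try to replace $W$ by its mean. However, $\mathbb E[w_i\mid x]=p|y_i|^{p-2}$, which is unbounded near the kinks of $U$. The same singularity obstructs a coupling argument. For $p=1$,
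$$
\mathrm{KL}\big(\mathsf K(x,\cdot)\,|\,\mathsf K(x',\cdot)\big)=\sum_i\frac{(|y_i'|-|y_i|)^2}{2|y_i|}.
$$
We cannot discard the neighborhoods of the kinks, because in high dimension a typical point is close to many of them.

A very large $w_i$, though, freezes only one direction. This suggests measuring smoothness by the bounded matrix $I-(I+tW)^{-1}$.

### 3.2 Comparison with Gaussian smoothing

The first lemma applies to any data augmentation scheme with smooth log-concave conditionals.

**Lemma 3.1.** *Let $\pi$ be a log-concave density and $\mathsf K$ a Markov kernel. Suppose that, under $\pi(dx)\mathsf K(x,dw)$, the potential of $\pi(\cdot\mid w)$ is convex and $M_w$-smooth. Suppose also that*
$$
\int\big[I-(I+tM_w)^{-1}\big]\mathsf K(x,dw)\preceq\delta(t)I\quad\text{for all }x\text{ and }t\le\eta,\qquad\int_0^\eta\frac{\delta(t)}t\,dt\le\frac14 .
$$
*Then every $\nu$ with bounded density relative to $\pi$ satisfies*
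$$
\mathrm{KL}(\nu|\pi)-\mathrm{KL}(\nu\mathsf K|\pi\mathsf K)\ge\tfrac14\mathcal D_\eta(\nu|\pi).
$$

The second lemma handles overcompleteness. Heavily weighted rows can combine to freeze a direction that is nearly orthogonal to each of them. We show that this effect is small on average, with no incoherence or sparsity assumption on $\Phi$.

**Lemma 3.2.** *Assume (2.2), and let $w_1,\dots,w_n$ be independent with law $\rho$. If $t^{p/2}\le1/(32\ell)$, then*
$$
\mathbb E\big[I-(I+tW)^{-1}\big]\preceq12\,t^{p/2}I .
$$

The third lemma allows a deterministic start.

**Lemma 3.3.** *Under (A1) and (A2), every $x_0\in\mathbb R^d$ satisfies*
$$
\mathrm{KL}(\mathsf P(x_0,\cdot)|\pi)\le\log\frac{\sqrt{\det H}}{\pi(x_0)}+Cd\log(ed).
$$

The lemmas are proved in Appendix B. Together they give our main result.

**Theorem 3.4.** *Under (A1)–(A3), every probability measure $\nu$ satisfies*
$$
\mathrm{KL}(\nu\mathsf P|\pi)\le\Big(1-\frac1{10^5\,\kappa\,\ell^{2/p}}\Big)\mathrm{KL}(\nu|\pi).
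$$
*Further, suppose that $\psi-\frac1{2\kappa}\|\cdot\|_H^2$ is convex. Start (SMG) at any point $x_0$, and let $\Delta_0=\bar U(x_0)-\min\bar U$. For $\varepsilon\in(0,\frac12]$, we have $\|\nu_k-\pi\|_{\mathrm{TV}}\le\varepsilon$ whenever*
$$
k\ge C\kappa\,\ell^{2/p}\log\frac{\Delta_0+d\log(e\kappa d)}{\varepsilon}.
$$

**Remark 3.5.** With the choice (2.1), the contraction rate does not depend on $c$, on the linear part of $\psi$, or on the number of rows. In particular, it is uniform over the data in a linear Gaussian model. For fixed $p>1$ it is also independent of $d$. The Hölder exponent of $\nabla U$ is $\alpha=p-1$, and the cost of letting $\alpha\downarrow0$ is capped at $\log^2(ed)$.

*Proof of Theorem 3.4.* Take $H=I$ and $M_w=I+W$. Since $I+tM_w\preceq(1+t)(I+tW)$,
$$
I-(I+tM_w)^{-1}\preceq tI+\big[I-(I+tW)^{-1}\big].
$$
The right side is nondecreasing in each $w_i$ in the semidefinite order. Set $\eta=(104\ell)^{-2/p}$. By stochastic domination and Lemma 3.2, we may take $\delta(t)=13t^{p/2}$ for $t\le\eta$. Then $\int_0^\eta\delta(t)\,dt/t\le26\eta^{p/2}\le\frac14$. Lemma 3.1 and Fact A.2 give
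$$
\mathrm{KL}(\nu|\pi)-\mathrm{KL}(\nu\mathsf P|\pi)\ge\frac{\eta}{4(\kappa+\eta)}\mathrm{KL}(\nu|\pi)\ge\frac{\eta}{8\kappa}\mathrm{KL}(\nu|\pi).
$$
Since $8\cdot104^2<10^5$, the first claim follows by truncation.

For the second claim, strong convexity gives $1/\pi(x_0)\le e^{\Delta_0}(C\kappa)^{d/2}$. By Lemma 3.3, $\mathrm{KL}(\nu_1|\pi)\le\Delta_0+Cd\log(e\kappa d)$. Now iterate the contraction and apply Pinsker's inequality. ∎

**Remark 3.6.** If $\psi$ is not quadratic, the known linear map $(mI+W)^{1/2}$ turns $\pi(\cdot\mid w)$ into a smooth target of condition number at most $m/\lambda$. Total variation errors add up over iterations. The theorem therefore reduces the nonsmooth problem to $\widetilde O(\kappa)$ calls to any smooth log-concave sampler, without a proximal map or restricted Gaussian oracle for $U$.

For $p=1$, the contraction rate is optimal up to logarithmic factors (see Appendix E).

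**Proposition 3.7.** *For each $\lambda\in(0,\frac12]$ there is an instance with $p=1$, $m=\lambda$, $1\le B\le3$ and $d=\lceil1/\lambda\rceil+1$ on which the KL contraction factor of $\mathsf P$ is at least $1-C\lambda\log(1/\lambda)$.*

## 4 Sampling without strong convexity

In this section $p=1$ and $c=0$. We begin with centered targets, which include the analysis priors themselves. Here both the condition number and the logarithm disappear.

**Theorem 4.1.** *Let $\pi(x)\propto\exp(-\frac12x^\top Qx-\|\Phi x\|_1)$, where $Q\succeq0$ and $Q+\Phi^\top\Phi\succ0$. Then every $\nu$ satisfies*
$$
\mathrm{KL}(\nu\mathsf P|\pi)\le\tfrac56\,\mathrm{KL}(\nu|\pi).
$$
*Further, if $x_0=0$, then $\mathrm{KL}(\nu_k|\pi)\le C(5/6)^k\,d\log(2nd)$ for all $k\ge1$.*

The proof is in Appendix C. On graphs, the linear systems in (SMG) are diagonally dominant, which gives the following running times (Appendix E).

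**Corollary 4.2.** *Let $U(x)=\sum_{uv}\beta_{uv}|x_u-x_v|$ on a connected graph with $n$ edges, positive weights and maximum weighted degree $\Delta$. In exact arithmetic, a sample within total variation distance $\varepsilon$ can be drawn*

- *from the prior $e^{-U(x)}$, with one vertex fixed at zero, in time $\widetilde O(n)$;*
- *from the denoising posterior $e^{-U(x)-\|x-b\|^2/(2s^2)}$, in time $\widetilde O(n(1+s^2\Delta^2))$.*

*The hidden factors are polylogarithmic in $n$, $1/\varepsilon$, $\|b\|$, $s^{\pm1}$ and $\beta_{uv}^{\pm1}$.*

We next turn to posteriors with fewer observations than unknowns. The conditions $\|A\|\le1$ and $B\le1$ below only fix the scale of $x$.

**Theorem 4.3.** *Let $\pi(x)\propto\exp(-\frac12\|Ax-b\|^2-\|\Phi x\|_1)$, with $\|A\|\le1$ and $B\le1$. Suppose that, for some $\Gamma\ge1$,*
$$
\|b\|^2\le\Gamma d,\qquad \|v\|^2\le\Gamma\Big(\|Av\|^2+\frac{\|\Phi v\|_1^2}{d}\Big)\quad\text{for all }v. \tag{4.1}
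$$
*If $x_0\sim\mathcal N(0,I/3)$, then for a constant $C_\Gamma$ depending only on $\Gamma$,*
$$
\|\nu_k-\pi\|_{\mathrm{TV}}\le C_\Gamma\sqrt d\,\exp\Big(-\frac{k}{C_\Gamma\log^2(ed)}\Big)+(k+1)e^{-d}.
$$

The proof, in Appendix D, shows that the kinks of $U$ supply the curvature that $A$ lacks.

**Remark 4.4.** Condition (4.1) holds in the proportional regime of compressed sensing. Let $\Phi$ have $O(d)$ rows, with row norms and singular values of order one. Let $A$ have $N\asymp d$ rows and independent $\mathcal N(0,1/N)$ entries, and let $\|b\|^2=O(d)$.

For a standard Gaussian vector $g$, put $g'=\Phi(\Phi^\top\Phi)^{-1}g$. Every unit vector $v$ with $\|\Phi v\|_1\le\zeta\sqrt d$ satisfies
$$
\langle g,v\rangle=\langle g',\Phi v\rangle\le\sqrt{\zeta d}+\|\Phi\|\,\big\|(|g'|-\zeta^{-1/2})_+\big\|.
$$
For a small constant $\zeta$, this set of vectors therefore has Gaussian width at most $\sqrt N/4$. By Gordon's (1988) escape theorem, $\|Av\|\ge\frac12$ on the whole set with probability $1-e^{-\Omega(d)}$. All other unit vectors have $\|\Phi v\|_1^2/d\ge\zeta^2$. After rescaling, (4.1) holds with $\Gamma=O(1)$.

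## 5 Discussion

For the sparse posteriors that motivated nonsmooth LMC, the kinks cost only a logarithmic factor beyond the condition number, whatever the dictionary.

Several questions remain. First, an iteration of (SMG) requires a linear solve. This takes nearly linear time on graphs, but we do not know whether polylogarithmically many products with $\Phi$ and $\Phi^\top$ suffice in general. Second, our constant $C_\Gamma$ is exponential in a power of $\Gamma$, so Theorem 4.3 says little when $N\ll d$. Third, we do not know whether the factor $\log^2d$ in Theorem 3.4 is needed for $p=1$. Finally, our analysis holds the noise level and the regularization strength fixed.

# Appendix

## A Additional background

We repeatedly use the entropy inequality $\mathbb E_\nu g\le\mathrm{KL}(\nu|\mu)+\log\mathbb E_\mu e^g$, together with the following known results.

**Fact A.1** (Verdú, 2010; Chen, Chewi, Salim and Wibisono, 2022). *Let $\mu$ have finite second moment, let $d\nu/d\mu$ be bounded, and let $z_t=x+\sqrt t\,\xi$ with $\xi\sim\mathcal N(0,I)$ independent of $x$. Then*
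$$
\mathcal D_\eta(\nu|\mu)=\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot|z_\eta)\,|\,\mu(\cdot|z_\eta)\big)=\int_0^\eta\mathbb E_\nu\big\|\mathbb E_\nu[x|z_t]-\mathbb E_\mu[x|z_t]\big\|^2\frac{dt}{2t^2}.
$$

**Fact A.2** (Chen, Chewi, Salim and Wibisono, 2022). *If $\pi$ satisfies (A3) with $H=I$, then $\mathcal D_\eta(\nu|\pi)\ge\frac\eta{\kappa+\eta}\mathrm{KL}(\nu|\pi)$.*

**Fact A.3** (Mecke's formula). *For a Poisson process $\Pi$ with intensity $\Lambda$, we have $\mathbb E\sum_{s\in\Pi}g(s,\Pi)=\int\mathbb E\,g(s,\Pi\cup\{s\})\,\Lambda(ds)$, provided that $g\ge0$ or the right side converges absolutely.*

**Fact A.4** (Cordero-Erausquin, 2017; Cordero-Erausquin and Figalli, 2019). *Let $\mu\propto e^{-V}$ with $V:\mathbb R^d\to\mathbb R$ convex. Let $d\nu/d\mu$ be Lipschitz, bounded, and bounded away from zero. The Brenier map $x\mapsto x+v(x)$ from $\mu$ to $\nu$ is $C^1$, and $\nabla v$ is symmetric with $\nabla v\succ-I$. With $\varphi(u)=u-\log(1+u)$,*
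$$
\mathrm{KL}(\nu|\mu)\ge\mathbb E_\mu\big[V(x+v)-V(x)-\langle\nabla V(x),v\rangle+\operatorname{tr}\varphi(\nabla v)\big].
$$

**Fact A.5** (Milman, 2010). *Let $\mu$ be log-concave. Suppose that $\mu(\operatorname{dist}(x,E)\ge r)\le e^{-r^2/K}$ for all $r>0$ and all $E$ with $\mu(E)\ge\frac12$. Then $\mu$ satisfies a log-Sobolev inequality with constant $CK$.*

## B Proofs for composite potentials

### Proof of Lemma 3.1

Draw $x$ from $\nu$ or from $\pi$, as the subscript indicates. Given $x$, draw $w\sim\mathsf K(x,\cdot)$ and $z=x+\sqrt t\,\xi$ independently. Define
$$
\bar x=\mathbb E_\pi[x|z],\qquad\bar x_w=\mathbb E_\pi[x|z,w],\qquad r_t=\mathbb E_\nu[\bar x_w|z]-\bar x,\qquad R_w=I-(I+tM_w)^{-1}.
$$

*Step 1: $r_t$ is small.* The measure $\pi(\cdot|z)$ is $(1/t)$-strongly log-concave. Hence, for all $\theta\in\mathbb R^d$,
$$
\mathbb E_\pi\big[e^{\langle\theta,x-\bar x\rangle}\,\big|\,z\big]\le e^{t\|\theta\|^2/2}. \tag{B.1}
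$$
The potential of $\pi(\cdot|z,w)$ is $M$-smooth with $M=M_w+I/t$. So the translate of this measure by $v$ has relative entropy at most $\frac12\|v\|_M^2$ with respect to it. The entropy inequality, applied to the translate by $v=M^{-1}\theta$, gives
$$
\mathbb E_\pi\big[e^{\langle\theta,x-\bar x_w\rangle}\,\big|\,z,w\big]\ge e^{\theta^\top M^{-1}\theta/2}=e^{t\,\theta^\top(I-R_w)\theta/2}. \tag{B.2}
$$
Conditioning on $w$ inside (B.1) and inserting (B.2), we obtain
$$
\mathbb E_\pi\Big[\exp\Big(\langle\theta,\bar x_w-\bar x\rangle-\frac t2\theta^\top R_w\theta\Big)\,\Big|\,z\Big]\le1 .
$$
Now apply the entropy inequality to the two laws of $w$ given $z$. These are $\nu(\cdot|z)\mathsf K$ and $\pi(\cdot|z)\mathsf K$, so their relative entropy is at most $\mathrm{KL}(\nu(\cdot|z)|\pi(\cdot|z))$. Also, $\mathbb E_\nu[R_w|z]\preceq\delta(t)I$, because the hypothesis holds for every $x$. Thus
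$$
\langle\theta,r_t\rangle\le\mathrm{KL}\big(\nu(\cdot|z)\,|\,\pi(\cdot|z)\big)+\tfrac12t\,\delta(t)\|\theta\|^2 .
$$
Optimize over $\theta$ for each $z$, and then average. By Fact A.1, for $t\le\eta$,
$$
\mathbb E_\nu\|r_t\|^2\le2t\,\delta(t)\,\mathcal D_t(\nu|\pi)\le2t\,\delta(t)\,\mathcal D_\eta(\nu|\pi). \tag{B.3}
$$

*Step 2: integration over $t$.* By the tower property,
$$
\mathbb E_\nu[x|z]-\bar x=\mathbb E_\nu\big[\,\mathbb E_\nu[x|z,w]-\bar x_w\,\big|\,z\big]+r_t .
$$
Take $L^2$ norms with respect to $\mathbb E_\nu$ and the measure $dt/(2t^2)$ on $(0,\eta)$. On the left we use Fact A.1. For the first term on the right we use Jensen's inequality, and then Fact A.1 for the pair $\nu(\cdot|w),\pi(\cdot|w)$. For the second term we use (B.3). This gives
$$
\sqrt{\mathcal D_\eta(\nu|\pi)}\le\sqrt{\mathbb E_\nu\mathcal D_\eta\big(\nu(\cdot|w)\,|\,\pi(\cdot|w)\big)}+\tfrac12\sqrt{\mathcal D_\eta(\nu|\pi)} .
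$$
Finally, $\mathcal D_\eta\le\mathrm{KL}$, and the chain rule gives $\mathbb E_\nu\mathrm{KL}(\nu(\cdot|w)|\pi(\cdot|w))=\mathrm{KL}(\nu|\pi)-\mathrm{KL}(\nu\mathsf K|\pi\mathsf K)$. ∎

### Proof of Lemma 3.2

Put $a=p/2\in[\frac12,1)$. Let $\Lambda(ds)\propto s^{-1-a}ds$ on $(0,\infty)$, normalized so that $\int(1-e^{-su})\Lambda(ds)=(2u)^a$. Comparing Laplace transforms, we may write
$$
W=\sum_{(i,s)\in\Pi}s\,e_ie_i^\top,
$$
where $\Pi$ is a Poisson process with intensity $\beta_i\Lambda(ds)$. Replace $u$ by $u\mathcal X$, with $\mathcal X$ standard exponential, and average. This gives the first identity below, and differentiating gives the second:
$$
\int\frac{su}{1+su}\Lambda(ds)=\gamma u^a,\qquad\int\frac{s}{(1+su)^2}\Lambda(ds)=a\gamma u^{a-1},\qquad\gamma:=2^a\,\mathbb E\mathcal X^a\le2 .
$$

Let $G_t=(I+tW)^{-1}$ and fix a unit vector $\theta$. Write
$$
q=\mathbb E\,\theta^\top(I-G_t)\theta,\qquad\theta_i=\langle e_i,\theta\rangle,\qquad v_i=e_i^\top G_t\theta,\qquad g_i=e_i^\top G_te_i\in(0,1].
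$$
By Cauchy–Schwarz, $|v_i|\le\sqrt{g_i}$, so $|v_i|g_i^{a-1}\le1$.

*Step 1: two identities.* By the Sherman–Morrison formula, adding a point $(i,s)$ to $\Pi$ replaces $v_i$ by $v_i/(1+tsg_i)$. We also have $I-G_t=tWG_t$ and $tG_tWG_t=G_t-G_t^2\preceq I-G_t$. Fact A.3 therefore gives
$$
q=\gamma t^a\sum_i\beta_i\theta_i\,\mathbb E[v_ig_i^{a-1}],\qquad q\ge\mathbb E\,\theta^\top tG_tWG_t\theta=a\gamma t^a\sum_i\beta_i\,\mathbb E[v_i^2g_i^{a-1}]. \tag{B.4}
$$
Define $\eta$ by $\eta^a=1/(32\ell)$, and let
$$
L=\sup_{0<t\le\eta}t^{-a}\,\|I-\mathbb EG_t\|.
$$
The first identity and (2.2) show that $L\le2\sqrt d<\infty$. We must prove $L\le12$. Fix $t\le\eta$.

*Step 2: $g_i$ is rarely small.* For $0<r\le\frac12$ we have $G_t\succeq2r\,G_{2rt}$. So $g_i<r$ implies $e_i^\top(I-G_{2rt})e_i>\frac12$. By Markov's inequality,
$$
\mathbb P(g_i<r)\le2L(2r\eta)^a .
$$
Let $r_0=1/(2d)$. Then $\mathbb P(g_i<r_0)\le2L\eta^a/\sqrt d$. Moreover, since $\int_{r_0}^{1/2}r^{p-2}dr\le\ell$,
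$$
\mathbb E\big[g_i^{a-1}\mathbf 1\{g_i\ge r_0\}\big]\le2^{1-a}+(1-a)\int_{r_0}^{1/2}r^{a-2}\,\mathbb P(g_i<r)\,dr\le\sqrt2+2L\eta^a\ell=:\mathcal M .
$$

*Step 3: closing the estimate.* Split the first identity in (B.4) according to whether $g_i\ge r_0$. On that event, use Cauchy–Schwarz, $\sum_i\beta_i\theta_i^2\le1$, and the second relation in (B.4). On its complement, use $|v_i|g_i^{a-1}\le1$ and (2.2). We obtain
$$
q\le\sqrt{\gamma t^a\mathcal M\,q/a}+4t^aL\eta^a\le\frac q2+2t^a\mathcal M+4t^aL\eta^a ,
$$
where we used $\gamma/a\le4$. Hence $q\le t^a(6+16L\eta^a\ell)=t^a(6+L/2)$. Taking the supremum over $\theta$ and $t$ gives $L\le6+L/2$, that is, $L\le12$. ∎

### Proof of Lemma 3.3

Take $H=I$. By data processing and Bayes' rule,
$$
\mathrm{KL}(\mathsf P(x_0,\cdot)|\pi)\le\mathrm{KL}(\mathsf K(x_0,\cdot)|\pi\mathsf K)=\mathbb E_{w\sim\mathsf K(x_0,\cdot)}\log\frac{\pi(x_0|w)}{\pi(x_0)} .
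$$
A probability density with an $M$-smooth potential is at most $\sqrt{\det M}$, as one sees by integrating the quadratic upper bound on the potential. So $\log\pi(x_0|w)\le\frac d2\log(1+\operatorname{tr}W)$.

By stability of $\rho$, the trace of $W$ is stochastically dominated by $(\sum_i\beta_i)^{2/p}S\le d^2S$, where $S\sim\rho$. The Laplace transform of $\rho$ gives $\mathbb P(S>u)\le Cu^{-1/2}$ for $u\ge1$. Therefore $\mathbb E\log(1+\operatorname{tr}W)\le C\log(ed)$. ∎

## C Proof of Theorem 4.1

Use the variables $\sigma_i=w_i^{-1/2}$. Let
$$
M_\sigma=Q+\sum_i\sigma_i^{-2}\phi_i\phi_i^\top,\qquad F(\sigma)=\tfrac12\log\det M_\sigma .
$$
The stationary law of $\sigma$ is $\mu(d\sigma)\propto e^{-\|\sigma\|^2/2-F(\sigma)}d\sigma$ on $(0,\infty)^n$. Given $\sigma$, the law of $x$ is $\mathsf N_\sigma=\mathcal N(0,M_\sigma^{-1})$.

By the Cauchy–Binet formula, $\det M_\sigma$ is a polynomial in the $\sigma_i^{-2}$ with nonnegative coefficients. Hence $F$ is convex in $(\log\sigma_i)_i$. Its partial derivatives in these coordinates are $-l_i$, where
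$$
l_i=\sigma_i^{-2}\phi_i^\top M_\sigma^{-1}\phi_i\in[0,1].
$$
Consequently, any conditional density $\varrho$ of $\sigma_i$ given $\sigma_1,\dots,\sigma_{i-1}$ under $\mu$ has two properties:
$$
\varrho(t)e^{t^2/2}\text{ is nondecreasing},\qquad\varrho(t)e^{t^2/2}/t\text{ is nonincreasing}. \tag{C.1}
$$

We will show that $\mathrm{KL}(\omega\mathsf N|\pi)\le\frac56\mathrm{KL}(\omega|\mu)$ for every law $\omega$ of $\sigma$. Taking $\omega=\nu\mathsf K$ then proves the contraction. By truncation, assume that $d\omega/d\mu$ is bounded above and away from zero. Together with (C.1), this makes all terms below integrable.

*Step 1: transport.* Let $T$ be the Knothe map from $\omega$ to $\mu$. Thus $T_i$ depends only on $\sigma_1,\dots,\sigma_i$, is increasing in $\sigma_i$, and matches the successive conditional laws. Let $s=\frac16$, and put
$$
S=(1-s)\sigma+sT,\qquad R_i=T_i/\sigma_i,\qquad D_i=\partial_iT_i .
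$$
Expectations are over $\sigma\sim\omega$. Draw $x\sim\mathsf N_\sigma$, and compare the law of $(S,x)$ with the stationary joint law. Data processing and the chain rule give
$$
\mathrm{KL}(\omega\mathsf N|\pi)\le\mathrm{KL}(S_\#\omega|\mu)+\mathbb E\,\mathrm{KL}(\mathsf N_\sigma|\mathsf N_S).
$$
By a triangular change of variables and the formula for the divergence between Gaussians,
$$
\mathrm{KL}(S_\#\omega|\mu)=\mathrm{KL}(\omega|\mu)+\mathbb E\Big[\tfrac{\|S\|^2-\|\sigma\|^2}2+F(S)-F(\sigma)-\sum_i\log(1-s+sD_i)\Big], \tag{C.2}
$$
$$
\mathrm{KL}(\mathsf N_\sigma|\mathsf N_S)=F(\sigma)-F(S)+\tfrac12\sum_il_i\big[(1-s+sR_i)^{-2}-1\big].
$$
The terms involving $F$ cancel when these are added. Identity (C.2) also holds for $s=1$, where its left side vanishes. Since convexity gives $F(T)-F(\sigma)\ge-\sum_il_i\log R_i$, it follows that
$$
\mathrm{KL}(\omega|\mu)\le\mathbb E\Big[-\tfrac{\|T\|^2-\|\sigma\|^2}2+\sum_i(l_i\log R_i+\log D_i)\Big].
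$$
Add $s$ times this inequality, and use $\|S\|^2-\|\sigma\|^2\le s(\|T\|^2-\|\sigma\|^2)$. The result is
$$
\mathrm{KL}(\omega\mathsf N|\pi)-(1-s)\mathrm{KL}(\omega|\mu)\le\sum_i\mathbb E\big[l_i\,\chi(R_i)-G(D_i)\big], \tag{C.3}
$$
where
$$
\chi(R)=\tfrac12\big[(1-s+sR)^{-2}-1\big]+s\log R,\qquad G(D)=\log(1-s+sD)-s\log D .
$$

*Step 2: two scalar bounds.* We claim that
$$
\chi(R)\le\tfrac16\log_+(R/6),\qquad G(D)\ge\tfrac13\log_+(D/3). \tag{C.4}
$$
The derivative $\chi'$ has the sign of $(1-s+sR)^3-R$. This function is convex and vanishes at $R=1$ with negative slope. So $\chi$ increases to $\chi(1)=0$, then decreases, then increases. Since $\chi(6)=\frac16\log6-\frac{85}{242}<0$, we have $\chi\le0$ on $(0,6]$. The first bound now follows from $\chi'\le s/R$.

For the second bound, $G\ge0$ by concavity of the logarithm. Also, $(5+D)/6\ge\sqrt{5D}/3\ge3^{-1/3}\sqrt D$, which gives $G(D)\ge\frac13\log(D/3)$.

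*Step 3: a Hardy-type inequality.* Fix $\sigma_1,\dots,\sigma_{i-1}$, and view $R_i$ and $D_i$ as functions of $t=T_i$. The variable $t$ has a density $\varrho$ satisfying (C.1). Since $\sigma_i=\int_0^tdu/D_i(u)$,
$$
\frac2{R_i(t)}\ge\frac2t\int_{t/2}^t\frac{du}{D_i(u)} .
$$
By Jensen's inequality,
$$
\log_+\frac{R_i(t)}6\le\frac2t\int_{t/2}^t\log_+\frac{D_i(u)}3\,du .
$$
As $\varrho(t)/t$ is nonincreasing, $\int_u^{2u}2\varrho(t)\,dt/t\le2\varrho(u)$. Fubini's theorem gives $\mathbb E\log_+(R_i/6)\le2\,\mathbb E\log_+(D_i/3)$. With (C.4) and $0\le l_i\le1$, every summand in (C.3) is nonpositive. This proves the contraction.

*Step 4: the first iteration.* Choose coordinates in which $Q+\Phi^\top\Phi=I$. Then $B\le n$, so (A2) holds with $H=(1+n^2)I$. Also, $\bar U(x)\ge\|x\|-\frac12$ and $\bar U(0)=0$, so $\log(1/\pi(0))\le Cd\log(ed)$. Lemma 3.3 gives $\mathrm{KL}(\nu_1|\pi)\le Cd\log(2nd)$. ∎

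## D Proof of Theorem 4.3

In this appendix, $C$ may depend on $\Gamma$. Since $B\le1$, (2.2) holds. We now write $y_i=\langle e_i,x\rangle$, so that $U(x)=\sum_i\beta_i|y_i|$.

*Step 1: confinement.* From (2.2), (4.1) and $\sqrt{2\psi}\le\psi/\sqrt d+\sqrt d/2$, we get
$$
\sqrt{d/\Gamma}\,\|x\|-Cd\le\bar U(x)\le\tfrac32\|x\|^2+Cd .
$$
So the normalizing constant of $\pi$ lies between $e^{-Cd}$ and $e^{Cd}$, and $\nu_0\le e^{Cd}\pi$. By invariance, $\nu_k\le e^{Cd}\pi$ for all $k$. The lower bound on $\bar U$ then yields $R_0=R_0(\Gamma)$ such that $\pi$ and every $\nu_k$ put mass at most $e^{-d}$ outside the ball $\mathcal B=\{\|x\|\le R_0\sqrt d\}$. Define
$$
\tilde\psi(x)=\psi(x)+\tfrac12(\|x\|-R_0\sqrt d)_+^2,\qquad V=\tilde\psi+U,\qquad\tilde\pi\propto e^{-V}.
$$
The function $\tilde\psi$ is convex, and (A2) holds for it with $H=2I$. Moreover,
$$
\|\tilde\pi-\pi\|_{\mathrm{TV}}\le e^{-d},\qquad\mathrm{KL}(\nu_0|\tilde\pi)\le Cd,\qquad\mathbb E_{\tilde\pi}e^{\|x\|^2/4}\le e^{Cd}. \tag{D.1}
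$$
Steps 2–4 show that $\tilde\pi$ satisfies a log-Sobolev inequality with constant $C$. In these steps, $x\sim\tilde\pi$.

*Step 2: most kinks are within reach.* For $u\in\mathbb R^d$, let $X_u=V(x+u)-V(x)$. Then $\mathbb Ee^{-X_u}=1$, and $\mathbb EX_u\ge0$ is the relative entropy between $\tilde\pi$ and a translate. Let $P$ be the largest supremum of the densities of the $y_j$, which is finite by log-concavity. Then
$$
\mathbb EX_u\le\mathbb E[X_u+X_{-u}]\le2\|u\|^2+2\sum_j\beta_j\,\mathbb E\big(|\langle e_j,u\rangle|-|y_j|\big)_+\le2(1+P)\|u\|^2 .
$$
Pinsker's inequality with $u=te_j$ gives $\mathbb P(s<y_j\le s+t)\le t\sqrt{1+P}$ for all $s$. So $P\le\sqrt{1+P}$, whence $P\le2$. Since $(X_u)_-\le e^{-X_u}$, we conclude that $\mathbb E(X_u)_+\le6\|u\|^2+1$.

Call $i$ *good at $x$* if $|y_i|\le R$ and $V(x\pm2Re_i)\le V(x)+R'$. Let $N(x)$ be the sum of $\beta_i$ over the other indices. By (D.1), $\mathbb EU\le Cd$. Markov's inequality gives
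$$
\mathbb EN\le\frac{Cd}R+\frac{2d(24R^2+1)}{R'} .
$$
Fix $R\ge1$, and then $R'$, both depending only on $\Gamma$, so that $\mathbb EN\le d/(32\Gamma)$.

*Step 3: a transport estimate.* Let $\nu$ and $v$ be as in Fact A.4 with $\mu=\tilde\pi$, and let $\mathcal E=\mathrm{KL}(\nu|\tilde\pi)$. We claim that
$$
\mathbb P\big(\|v(x)\|^2\le C\mathcal E\big)\ge\tfrac34 . \tag{D.2}
$$
If $\mathcal E\ge d$, then (D.1) and the entropy inequality give $\mathbb E\|v\|^2\le C\mathcal E$, which suffices. So assume $\mathcal E\le d$. Put $v_i=\langle e_i,v\rangle$ and
$$
j_i=|y_i+v_i|-|y_i|-v_i\operatorname{sign}(y_i)+\varphi(\partial_{e_i}v_i)\ge0 .
$$
Since $\varphi$ is convex and nonnegative, (2.2) gives $\operatorname{tr}\varphi(\nabla v)\ge\sum_i\beta_i\varphi(e_i^\top\nabla v\,e_i)$. By Fact A.4,
$$
\mathbb E\Big[\tfrac12\|Av\|^2+\sum_i\beta_ij_i\Big]\le\mathcal E. \tag{D.3}
$$

Suppose that $i$ is good at $x$. The segment $\{x+(s-y_i)e_i:|s|\le R\}$ contains $x$ and crosses the $i$th kink at $s=0$. By convexity of $V$, the density of $\tilde\pi$ on the segment is at least $e^{-R'}\tilde\pi(x)$. Let $J_i(x)$ be the Lebesgue integral of $j_i$ over the segment. Integrating along lines parallel to $e_i$ gives
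$$
\mathbb E\big[J_i\mathbf 1\{i\text{ good}\}\big]\le2Re^{R'}\,\mathbb Ej_i .
$$
So $J=\sum_{i\text{ good}}\beta_iJ_i$ satisfies $\mathbb EJ\le C\mathcal E$.

Next we bound $v_i$ on the segment. Since $|u|\le C(\sqrt{\varphi(u)}+\varphi(u))$ for $u>-1$, the oscillation of $v_i$ there is at most $C(\sqrt{J_i}+J_i)$. Let $h$ be the minimum of $|v_i|$ on the segment. If $h>0$, then $v_i$ has constant sign, say positive. For $-\min\{h,1\}<s<0$ we then have $j_i\ge2(h-|s|)$. So $J_i\ge h\min\{h,1\}$, and $h\le\sqrt{J_i}+J_i$. Therefore
$$
|v_i(x)|\le C(\sqrt{J_i}+J_i)\quad\text{for every good }i .
$$
Applying Cauchy–Schwarz separately to the good indices and to the others,
$$
\|\Phi v\|_1=\sum_i\beta_i|v_i|\le C(\sqrt{dJ}+J)+\sqrt N\,\|v\| .
$$
By Markov's inequality, with probability at least $\frac34$ we have both $N\le d/(4\Gamma)$ and $\|Av\|^2+J\le C\mathcal E$. On that event, (4.1) gives $\|v\|^2\le\frac12\|v\|^2+C(\mathcal E+\mathcal E^2/d)$. This proves (D.2).

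*Step 4: concentration.* Let $\tilde\pi(E)\ge\frac12$, and suppose that $q=\tilde\pi(\operatorname{dist}(x,E)\ge r)>0$. Choose a Lipschitz function $g:\mathbb R^d\to[0,1]$ that vanishes within distance $r/2$ of $E$ and equals one at distance $r$ or more. Let $\nu\propto(g+q/8)\tilde\pi$. Then $d\nu/d\tilde\pi\le1/q$, so $\mathcal E\le\log(1/q)$. Also, $\nu(\operatorname{dist}(x,E)<r/2)\le\frac19$.

It follows that $\|v\|\ge r/2$ with probability at least $\frac12-\frac19>\frac14$. By (D.2), $r^2\le C\log(1/q)$. Fact A.5 now gives (A3) for $\tilde\pi$, with $\kappa\le C$.

*Step 5: conclusion.* Run (SMG) for $\tilde\pi$ from $\nu_0$. By Theorem 3.4, (D.1) and Pinsker's inequality, its $k$th iterate is within $C\sqrt d\exp(-k/(C\log^2(ed)))$ of $\tilde\pi$ in total variation.

The chains for $\pi$ and $\tilde\pi$ share the kernel $\mathsf K$, and $\tilde\pi(x|w)\ge\pi(x|w)$ on $\mathcal B$. They can therefore be coupled to agree until the chain for $\pi$ leaves $\mathcal B$. This happens within $k$ iterations with probability at most $ke^{-d}$. Adding $\|\tilde\pi-\pi\|_{\mathrm{TV}}\le e^{-d}$ completes the proof. ∎

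## E Omitted proofs from Sections 3 and 4

### Proof of Proposition 3.7

Let $J=\lceil1/\lambda\rceil$ and $\tau=1+\log(2J)$. Write $x=(\zeta,\xi_1,\dots,\xi_J)$ and $u_i=\xi_i+\zeta/\sqrt J+\tau$. Take
$$
\psi(x)=\tfrac\lambda2\|x\|^2-\sum_iu_i,\qquad U(x)=\sum_i\big(|\xi_i|+|u_i|\big).
$$
All rows have norm at least one, so $1\le B\le\|\Phi\|^2\le3$.

We have $\pi\propto\pi_0\,e^{-2\sum_i(u_i)_-}$, where $\pi_0\propto\exp(-\frac\lambda2\|x\|^2-\sum_i|\xi_i|)$ is a product measure. Under $\pi_0$, some $u_i$ is negative with probability at most $\mathbb P(\mathcal N(0,1)<-1)+\frac J2e^{1-\tau}<\frac12$. Hence $\pi\le2\pi_0$. Under $\pi$, the density of $\zeta$ is therefore at most $\sqrt\lambda$, so $\operatorname{Var}\zeta\ge1/(12\lambda)$. Also, $\mathbb E|\xi_i|\le2$ and $\mathbb E|u_i|\le\tau+4$.

Up to an additive constant, $\zeta=J^{-1/2}\sum_i(u_i-\xi_i)$. The conditional precision of $x$ is at least $W$, so Cauchy–Schwarz gives $\operatorname{Var}(\zeta|w)\le J^{-1}\sum_{j\le2J}1/w_j$. Using $\mathbb E[1/w_j|x]=1+|y_j|$, we get $\mathbb E\operatorname{Var}(\zeta|w)\le\tau+8$. For $g=\zeta-\mathbb E\zeta$, in $L^2(\pi)$,
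$$
\frac{\|\mathsf Pg\|}{\|g\|}\ge\frac{\langle g,\mathsf Pg\rangle}{\|g\|^2}=1-\frac{\mathbb E\operatorname{Var}(\zeta|w)}{\operatorname{Var}\zeta}\ge1-12\lambda(\tau+8).
$$
Suppose that $\mathsf P$ contracts KL by a factor $\vartheta$. Apply this to $(1+\epsilon h)\pi$, with $h$ bounded and centered, and let $\epsilon\to0$. By reversibility, $\|\mathsf Ph\|^2\le\vartheta\|h\|^2$. This extends to $g$ by density, so $\vartheta\ge1-24\lambda(\tau+8)$. ∎

### Proof of Corollary 4.2

Start at $x_0=0$. For the prior, Theorem 4.1 gives $\widetilde O(1)$ iterations. For the posterior, $B$ equals the norm of the weighted Laplacian divided by $\sqrt2$, so $B\le\sqrt2\Delta$. Theorem 3.4 and (2.1) then give $\widetilde O(1+s^2\Delta^2)$ iterations.

An iteration draws $n$ inverse Gaussian variables and returns $M^{-1}g$. Here $M=s^{-2}I+W$ and $g\sim\mathcal N(s^{-2}b,M)$, with $s^{-2}=0$ for the prior. The vector $g$ can be generated in time $O(n)$. Since $M$ is symmetric and diagonally dominant, the solver of Spielman and Teng (2014) computes $M^{-1}g$ to relative $M$-norm error $\epsilon$ in expected time $\widetilde O(n\log(1/\epsilon))$.

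Solve to Euclidean error $\zeta$, and add independent $\mathcal N(0,r^2I)$ noise. The output is within total variation distance $\zeta/r$ of a Gaussian with the correct mean and covariance $M^{-1}+r^2I$. That Gaussian is within $\sqrt d\,r^2\|M\|$ of $\pi(\cdot|w)$. These errors add up over the iterations.

Inverse polynomial choices of $r$ and $\zeta$ therefore suffice, provided that $\|M\|$, $\|M^{-1}\|$ and $\|g\|$ stay polynomially bounded along the exact chain, outside an event of probability $\varepsilon/3$. For this it is enough to bound each $w_i$ and $1/w_i$. The former is dominated by $\rho$. For the latter, $\mathbb E[1/w_i|x]=1+|y_i|$. Convexity gives $\mathbb E_\pi e^{(\bar U-\min\bar U)/2}\le2^d$, so the entropy inequality yields
$$
\mathbb E_{\nu_k}U\le\bar U(0)+2d+2\,\mathrm{KL}(\nu_1|\pi)\qquad\text{for all }k\ge1 .
$$
The right side is polynomially bounded, and Markov's inequality finishes the proof. ∎
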